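# Average-Case Strength of Mixed-Integer Optimization Formulations for Tree Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biggs and Perakis give two kinds of ideal formulation for optimizing a tree ensemble. Their projected formulation is ideal for one tree, and their *expset* formulation is ideal for one feature. We ask what these properties are worth with $T\ge2$ trees and $d\ge2$ features. We answer this for large trees with about $p$ leaves of comparable shape and independent Gaussian scores. When the features are split equally often, the *expset* relaxation overestimates the optimum by the factor $\sqrt{T(1-1/d)}$. Its smallest branch-and-bound tree has $p^{\alpha+o(1)}$ nodes, where $\alpha=1-1/T-1/d$ for $T\le d$ and $\alpha=(1-1/d)(T-2)/(T-1)$ for $T\ge d$. Adding the full convex hull of every tree improves neither the factor nor the exponent. Mišić's formulation has factor $\sqrt T$ and exponent $1-1/T$. The projected formulation has factor $\sqrt T$ and needs at least $p^{1-o(1)}$ nodes, essentially as many as enumeration. The results extend to unequally split features, where only the two most finely split features matter.

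## 1 Introduction

A trained tree ensemble is often used as the objective of a decision problem, which is then solved by mixed-integer optimization (MIO). Several formulations are available. They are usually compared by asking when they are *ideal*, meaning that the extreme points of the linear relaxation satisfy the integrality requirements.

Biggs and Perakis [2] prove two results of this type. A projected union of polyhedra formulation is ideal for a single tree with any number of features. The *expset* formulation, which strengthens that of Mišić [9], is ideal for a single feature with any number of trees. They suggest that the first should be tighter when trees are few, and the second when features are few. In their experiments, the benefit of *expset* fades as features are added. The projected formulation explores many more nodes than Mišić's, although Mišić's is not ideal even for one tree.

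Neither theorem applies once there are two trees and two features. This leaves a natural question: how much of the bound, and how much of the search, does each kind of ideality save on a typical ensemble?

### 1.1 Contributions

We study ensembles with fixed partitions and random leaf scores. We determine the limiting ratio of the relaxation bound to the optimum, and we study the size of the smallest branch-and-bound tree. Table 1 gives the results for equally split features.

**Table 1.** Results for $T,d\ge2$. Node counts omit factors $p^{o(1)}$.

| Formulation | Bound / optimum | Fewest nodes |
|---|---|---|
| projected | $\sqrt T$ | at least $p$ |
| Mišić | $\sqrt T$ | $p^{1-1/T}$ |
| *expset*, $T\le d$ | $\sqrt{T(1-1/d)}$ | $p^{1-1/T-1/d}$ |
| *expset*, $T\ge d$ | $\sqrt{T(1-1/d)}$ | $p^{(1-1/d)(T-2)/(T-1)}$ |

The last two rows hold for every formulation between *expset* and the intersection of the single-tree convex hulls. Thus *expset*, with linearly many constraints, matches the quadratic-size formulation of Kim, Richard and Tawarmalani [6] on both measures.

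The lower bounds hold for every variable branching rule, including rules that know all the scores. For the formulations with split variables, they are attained by one fixed rule, which bisects the features one at a time.

## 2 Preliminaries

### 2.1 Random tree ensembles

An ensemble consists of $T$ decision trees with axis-aligned splits on $[0,1]^d$. A leaf $l$ is a box $\prod_i[b_{li},u_{li}]$ with a score $s_l$. We write $l\in t$ if $l$ belongs to tree $t$, and $f_t(w)$ for the score that tree $t$ assigns to $w$. The problem is to find $\mathrm{OPT}=\max_w\sum_t f_t(w)$.

**Definition 1 (Gaussian ensemble).** Fix $T\ge2$, $d\ge1$, $C\ge1$, and $\kappa_1\ge\dots\ge\kappa_d>0$ with $\sum_i\kappa_i=1$. Put $h_i=p^{-\kappa_i}$. A Gaussian ensemble consists of any $T$ trees whose leaves satisfy
$$h_i/C\le u_{li}-b_{li}\le Ch_i\qquad\text{for all } i,$$
with independent standard normal scores.

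Each tree has $\Theta(p)$ leaves, and $\kappa_i$ measures how finely feature $i$ is split. The trees may have different thresholds and different orders of splits. We set $\kappa_2=0$ if $d=1$.

All limits are in probability as $p\to\infty$, and "whp" means with probability tending to one. Implied constants may depend on the fixed parameters. We write $L=\sqrt{2\log p}$.

**Lemma 1.** *However points on thresholds are assigned to leaves, $\mathrm{OPT}/L\to\sqrt T$.*

This is proved in Appendix A. The trees jointly cut the cube into $\Theta(p)$ cells, so $p$ is the benchmark set by enumeration. The purpose of the model is to separate formulations, not to produce hard instances.

### 2.2 Branch and bound

For a formulation with relaxation $Q$, let $\mathrm{LP}(Q)$ be the maximum of the objective over $Q$. Each internal node of a branch-and-bound tree chooses an unfixed variable, and fixes it to 0 in one child and to 1 in the other. The *value* of a node is the maximum over $Q$ subject to its fixings, or $-\infty$ if these are infeasible.

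**Definition 2.** A node is *open* if its value exceeds OPT. A branch-and-bound tree is *complete* if none of its terminal nodes is open. We write $N(Q)$ for the least number of nodes in a complete tree.

Branching is allowed on every split or leaf variable of the formulation, whether or not it is currently fractional. The statement $N(Q)=p^{\alpha+o(1)}$ means that $\log N(Q)/\log p\to\alpha$.

## 3 Further relevant literature

Mišić [9] introduced the split-variable formulation and proved that ensemble optimization is NP-hard. Akchen and Mišić [1] tightened it for binary features. Kim et al. [6] described the convex hull of a single tree, and Biggs and Perakis [2] is the closest work to ours. These papers compare relaxations through inclusions, ideality and experiments. We know of no earlier determination of their average-case gaps or node exponents.

Dey, Dubey and Molinaro [4] and Borst, Dadush, Huiberts and Tiwari [3] prove polynomial upper bounds for branch and bound on random binary programs with a fixed number of constraints. Their arguments use a small integrality gap. Here the gap is usually of the same order as the optimum.

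The exponent $1-1/T$ appears in Fagin's analysis of aggregating $T$ independent sorted lists [5]. Our upper bound for Mišić's formulation uses the same idea of inspecting only high entries. Our first-moment bound on cycles follows the treatment of minimum mean cycles by Mathieu and Wilson [8]. The fractional solutions that we construct resemble random assignments, whose Gaussian version is studied by Mordant and Segers [7].

### 3.1 Formulations from [2], [6] and [9]

Every formulation maximizes $\sum_l s_lz_l$, where $z\ge0$ and $\sum_{l\in t}z_l=1$ for each tree. We write $z(A)=\sum_{l\in A}z_l$. The relaxation $Q^{proj}$ links the trees through the feature vector:
$$\sum_{l\in t}b_{li}z_l\le w_i\le\sum_{l\in t}u_{li}z_l\qquad\text{for all }t,i.\tag{1}$$

The other formulations have a variable $x_{i\theta}\in[0,1]$ for each threshold $\theta$ of feature $i$. It represents $w_i\le\theta$ and is nondecreasing in $\theta$. For each split $v$ of a tree $t$, with feature $i$ and threshold $\theta$, the relaxation $Q^{misic}$ requires
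$$z(\mathbf{left}(v))\le x_{i\theta},\qquad z(\mathbf{right}(v))\le1-x_{i\theta}.\tag{2}$$
Here $\mathbf{left}(v)$ and $\mathbf{right}(v)$ are the leaf sets of the two subtrees of $v$. The relaxation $Q^{expset}$ enlarges these sets:
$$z(\{l\in t:u_{li}\le\theta\})\le x_{i\theta},\qquad z(\{l\in t:b_{li}\ge\theta\})\le1-x_{i\theta}.\tag{3}$$

Finally, $Q^{hull}$ is the intersection of the single-tree convex hulls described in [6]. A point $(x,z)$ belongs to it if there are distributions $\pi_1,\dots,\pi_T$ on points off the thresholds such that, for every $t$,
$$x_{i\theta}=\pi_t(w_i\le\theta)\ \text{ for all }i,\theta,\qquad z_l=\pi_t(l)\ \text{ for all }l\in t.\tag{4}$$
We have $Q^{hull}\subseteq Q^{expset}\subseteq Q^{misic}$. The *expset+elbow* formulation of [2] lies between the first two.

## 4 Union of polyhedra formulation

**Theorem 1 (Projected formulation).** *For a Gaussian ensemble, $\mathrm{LP}(Q^{proj})/\mathrm{OPT}\to\sqrt T$. If $T=2$, then $N(Q^{proj})=p^{1+o(1)}$. If $T\ge3$, then $N(Q^{proj})=\Omega(p)$ whp.*

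The proof is in Appendix B. The ratio $\sqrt T$ is what one obtains by maximizing each tree separately, so the constraints (1) have no first-order effect on the bound. They also propagate poorly. Fixing one leaf confines $w$ to a small box, but the other trees can still average distant leaves, which must be excluded one at a time.

## 5 Formulations with binary split variables

Fixing split variables confines $w$ to an open box, which we call the *box of the node*. By (2), every leaf disjoint from this box has $z_l=0$. Our upper bounds use *feature-by-feature bisection*: halve the range of feature $d$ until it is about one leaf wide, then do the same for feature $d-1$, and so on. Appendix C specifies the rule.

### 5.1 The formulation of Mišić

**Theorem 2 (Split variables).** *For a Gaussian ensemble, $\mathrm{LP}(Q^{misic})/\mathrm{OPT}\to\sqrt T$ and $N(Q^{misic})=p^{1-1/T+o(1)}$. Feature-by-feature bisection attains this exponent.*

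The proof is in Appendix D. Theorems 1 and 2 give the same limiting ratio but different node exponents. Neither result depends on the number of features.

### 5.2 Tightened formulations

The *expset* constraints force different trees to agree, up to the width of a leaf, on the whole distribution of each feature.

**Proposition 1.** *For any ensemble, let $(x,z)\in Q^{expset}$. For all trees $t,t'$, features $i$ and real $\theta$,*
$$z(\{l\in t:u_{li}\le\theta\})+z(\{l\in t':b_{li}\ge\theta\})\le1.\tag{5}$$
*Moreover, $(w,z)\in Q^{proj}$ for some $w$.*

Agreement on each feature separately still allows fractional solutions.

**Example 1 (A cycle of leaves).** Let two trees both divide the square into its four quarters. The first has score 1 on the diagonal quarters and the second has score 1 on the other two. All other scores are 0. The integer optimum of the split-variable formulations is 1. Giving weight $1/2$ to each leaf of score 1 yields a point of $Q^{hull}$ with value 2. These four leaves form a cycle that alternates between a shared column and a shared row.

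Cycles of this kind control the relaxation for any number of trees and features.

**Lemma 2.** *Let $d\ge2$. Consider a node for $Q^{expset}$, chosen independently of the scores, whose box has sides $O(n_ih_i)$ with all $n_i\ge1$. Put*
$$W=n_1\,n_2^{T-1}\,(n_3\cdots n_d)^T.\tag{6}$$
*For $\tau>0$, its value exceeds $\tau$ with probability $O(We^{-\tau^2/2T})$.*

Proposition 1 and Lemma 2 are proved in Appendix E. The lemma bounds the node as if it had only $W$ solutions. The first side length enters (6) with exponent one, so one feature is cheap to leave unbranched. Define
$$\gamma=T-(T-1)\kappa_1-\kappa_2,\qquad \alpha=\max\left\{\frac{\gamma-1}{T},\ \frac{(T-2)(1-\kappa_1)}{T-1}\right\}.$$
Since $\kappa_2\le1-\kappa_1$, we have $\gamma\ge1$.

**Theorem 3 (Tightened split variables).** *For a Gaussian ensemble and any $Q$ with $Q^{hull}\subseteq Q\subseteq Q^{expset}$,*
$$\mathrm{LP}(Q)/\mathrm{OPT}\to\sqrt\gamma,\qquad N(Q)=p^{\alpha+o(1)}.$$
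*Feature-by-feature bisection attains this exponent.*

The proof is in Appendix F. The lower bounds come from a construction in $Q^{hull}$ that matches Lemma 2 to first order, simultaneously in all boxes. Setting $\kappa_i=1/d$ gives the last two rows of Table 1.

### 5.3 Comparison of the formulations

**Which formulation is tighter.** By Proposition 1, the projected formulation never gives a better bound than *expset* for this problem, however few trees there are. On Gaussian ensembles the ratio is strictly worse in the limit, since $\gamma<T$.

**The effect of adding features.** For four trees and equally split features, Theorem 3 gives the following values.

| $d$ | 1 | 2 | 4 | 12 | Mišić, any $d$ |
|---|---|---|---|---|---|
| Bound / optimum | 1 | 1.41 | 1.73 | 1.91 | 2 |
| Node exponent | 0 | 1/3 | 1/2 | 2/3 | 3/4 |

This agrees qualitatively with the fading improvement observed in [2].

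**A further case of exactness.** For $T\ge2$, we have $\gamma=1$ exactly when $d=1$ or $T=d=2$. Despite Example 1, the *expset* bound is therefore asymptotically exact for two trees on two features.

**The order of branching.** Let $d\ge2$ and $\kappa_i=1/d$. A rule that branches on split variables and keeps the aspect ratios of its boxes bounded needs at least $p^{1-d/((d-1)T)-o(1)}$ nodes (Appendix F). For $d=2$ this exponent is $1-2/T$, while the optimal exponent is below $1/2$ for every $T$.

**Adding a signal.** Theorems 1–3 remain true if the scores are perturbed arbitrarily by amounts that are uniformly $o(L)$, for example by a bounded signal. Every comparison with OPT in the proofs either has a margin of order $L$ or concerns a node at which all leaves are determined.

## 6 Conclusions and future work

On Gaussian ensembles, the single-tree ideality of the projected formulation gives no first-order improvement in the bound. The constraints that make *expset* ideal for one feature improve both the bound and the node exponent in every dimension. No further single-tree inequalities improve either limit.

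These results concern node counts without cutting planes. They are consistent with the good solve times reported in [2] for the projected formulation, whose relaxations are much smaller. We have not determined its exact exponent for $T\ge3$, nor that of *elbow* without *expset*. Other open cases are a growing number of trees, leaves of very different shapes, and the correlated noise that arises when trees share training data.

## Appendix A: Notation and proof of Lemma 1

Each leaf has volume at least $C^{-d}/p$ and sides at most $Ch_i$. Comparing volumes gives the following fact.

**Counting bound.** A box with sides $O(n_ih_i)$, where all $n_i\ge1$, meets $O(n_1\cdots n_d)$ leaves.

Choose one non-threshold point in each interval $(3jCh_i,(3j+1)Ch_i)$, $j=0,1,\dots$, that is contained in $[0,1]$. Call the resulting set $G_i$. The *lattice* $G=\prod_iG_i$ has $\Theta(p)$ points, and no leaf contains two of them. Hence the values $f_t(g)$, over all $t$ and all $g\in G$, are independent standard normals.

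A *block* is a product of nonempty sets of consecutive points of the $G_i$. There are $O(p^2)$ blocks. For a fixed $\beta>0$, call $g\in G$ *high for $t$* if $f_t(g)\ge\sqrt\beta L$. This has probability $q=p^{-\beta-o(1)}$.

We use the bound $\Pr(\mathcal N(0,\sigma^2)>u)\le e^{-u^2/2\sigma^2}$ for $u>0$. It gives $\max_l|s_l|\le(1+o(1))L$ whp, and so every relaxation satisfies
$$\mathrm{LP}(Q)\le(1+o(1))TL.\tag{7}$$

*Proof of Lemma 1.* By the counting bound, only $O(p)$ tuples of closed leaves, one from each tree, have a common point. Each tuple has total score $\mathcal N(0,T)$, and a union bound gives $\mathrm{OPT}\le(1+o(1))\sqrt TL$. The lattice supplies $\Theta(p)$ independent $\mathcal N(0,T)$ objective values, whose maximum is $(1+o(1))\sqrt TL$. ∎

In the remaining proofs, $\varepsilon>0$ is an arbitrarily small constant and $\tau_0=(1-\varepsilon)\sqrt TL$. Then $\tau_0<\mathrm{OPT}$ whp, and $e^{-\tau_0^2/2T}\le p^{-1+2\varepsilon}$.

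## Appendix B: Proof of Theorem 1

Fix $\beta\in(0,1)$. Let $\eta=1/\log p$ and $A=[\frac12-\eta,\frac12+\eta]^d$. Let $H_t$ be the set of leaves of $t$ containing a point of $G\cap A$ that is high for $t$. By the Chernoff bound, whp every $H_t$ has at least $M=p^{1-\beta-o(1)}$ elements. Choose $c>0$ so that each of the $2^d$ corner cubes of side $1/4$ contains at least $cp$ lattice points.

**Claim.** *Whp, every node with the following properties has value at least $(1-o(1))T\sqrt\beta L$:*

- *fewer than $cp$ variables are fixed to 0;*
- *each $H_t$ has a leaf that is not fixed to 0;*
- *at most one leaf is fixed to 1, and any such leaf lies in $\bigcup_tH_t$.*

If a leaf is fixed to 1, let $w$ be its lattice point and let its tree use that leaf alone. Otherwise take any $w\in A$.

For each remaining tree $t$, choose a high point $g\in A$ and one lattice point in each corner cube, all in leaves not fixed to 0. The point $\bar w=g+(w-g)/(16\eta)$ lies in $[\frac14,\frac34]^d$. Each closed orthant with apex $\bar w$ contains one of the corner points, so $\bar w$ lies in their convex hull.

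Thus $w=(1-16\eta)g+16\eta\bar w$ is a convex combination of the chosen points. Giving the same weights to their leaves satisfies (1) and the fixings. Each tree contributes at least $(1-16\eta)\sqrt\beta L-16\eta\max_l|s_l|$, which proves the claim.

**The relaxation bound.** Apply the claim at the root and let $\beta\uparrow1$. With (7) and Lemma 1, this gives the ratio $\sqrt T$.

**Lower bound on nodes.** Take $\beta=(1+\varepsilon)/T$, so that whp all nodes covered by the claim are open. Consider a complete tree with fewer than $cp$ nodes. The path from the root that always takes the 0-child must fix all of some $H_t$.

Consider the first $\lfloor M/2\rfloor$ branchings of this path on leaves in $\bigcup_tH_t$. From the 1-child of each, follow 0-children. By the claim, this new path cannot end until all of some $H_t$ is fixed to 0, which takes at least $M/2$ further branchings. The new paths are disjoint, so
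$$N(Q^{proj})\ge\min\{cp,\ p^{2-2(1+\varepsilon)/T-o(1)}\}.$$
This proves both lower bounds.

**Upper bound for $T=2$.** Along the path of 0-children, branch on every leaf $l$ with $s_l>\tau_0/2$. Below the child $z_l=1$, branch in the same way on every leaf $l'$ of the other tree with $s_l+s_{l'}>\tau_0$ that is not yet fixed. Every terminal node either has value at most $\tau_0$ or has both leaves determined, so the tree is complete whp. Its expected size is $O(p+p^2e^{-\tau_0^2/4})=O(p^{1+2\varepsilon})$. Markov's inequality finishes the proof. ∎

## Appendix C: Branching with split variables

**The bisection rule.** Let $J_i$ be the largest power of two with $J_i\le1/(3Ch_i)$. For $0<j<J_i$, choose a threshold of feature $i$ in $[j/J_i,\,j/J_i+Ch_i]$. One exists: take the upper bound of any leaf that meets $w_i=j/J_i$. These thresholds define a grid with intervals of length $\Theta(h_i)$.

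At each node, take the largest $i$ for which the box spans more than one grid interval, and branch on the middle grid threshold of feature $i$. This defines a *bisection tree* that does not depend on the scores. It has $O(\log p)$ levels. The boxes at one level all span the same numbers $n_1,\dots,n_d$ of grid intervals. There are $O(p/(n_1\cdots n_d))$ of them, and each leaf meets $O(1)$ of them.

A single grid cell meets $O(1)$ leaves. We finish such a cell by branching on the bounds of these leaves whenever they cut the current box. After $O(1)$ nodes, each box meets only one leaf of each tree, so its node is not open.

Stopping at nodes that are not open gives, whp, a complete tree with $O(1+Y)$ nodes. Here $Y$ is the number of nodes of the bisection tree with value greater than $\tau_0$.

**A tool for lower bounds.** Say that a block $B$ *carries* $(x,z)$ if:

- $z_l=0$ for every leaf containing no point of $B$;
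- $x_{i\theta}=1$ when all of $B$ satisfies $w_i\le\theta$, and $x_{i\theta}=0$ when none of $B$ does.

**Lemma 3.** *Let $Q^{hull}\subseteq Q\subseteq Q^{misic}$ have a complete tree with $S\le|G|/2$ nodes. Then some block with at least $|G|/(4dS)$ points carries no point of $Q$ of value greater than OPT.*

*Proof.* Route each $g\in G$ down the tree. At a branching on $x_{i\theta}$, take the 1-child exactly when $g_i\le\theta$. At a branching on a leaf variable, take the 0-child. The points that reach a given terminal node form a block or the empty set.

Delete every lattice point that lies in a leaf whose variable is branched on anywhere in the tree. This deletes at most one point per internal node. A block minus one point is a disjoint union of at most $2d$ blocks. Hence at least $|G|/2$ points remain, partitioned into at most $2dS$ blocks.

A point of $Q$ carried by one of these blocks satisfies all the fixings of the corresponding terminal node. Its value is therefore at most OPT. Take the largest block. ∎

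## Appendix D: Proof of Theorem 2

**Upper bound on nodes.** If a node has value greater than $\tau_0$, its box meets a leaf with $s_l>\tau_0/T$. The expected number of such leaves is $O(p^{1-1/T+2\varepsilon})$. Each meets $O(\log p)$ boxes of the bisection tree. Markov's inequality now bounds $Y$.

The lower bounds use the following lemma.

**Lemma 4.** *Fix $\beta,\varepsilon>0$. Whp, every block $B$ with $|B|\ge p^{\beta+\varepsilon}$ carries a point of $Q^{misic}$ of value at least $(1-o(1))T\sqrt\beta L$.*

*Proof.* Let $k=\lceil\log p\rceil$. Replace each side of $B$ that has fewer than $k$ points by a single one of its points. Divide each other side into $k$ consecutive runs of nearly equal size. Let $B^j$ be the product of the $j$th runs and the single points, so that $|B^j|\ge|B|/(2k)^d$.

The probability that $B^j$ has no high point for a given tree is at most $\exp(-q|B^j|)\le\exp(-p^{\varepsilon-o(1)})$. By a union bound, whp high points exist for all $B$, $j$ and $t$.

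Let $\pi$ be the average of the uniform distributions on $B^1,\dots,B^k$, and put $x_{i\theta}=\pi(w_i\le\theta)$. Fix a tree. For $2\le j\le k-1$, choose a high point $g^j\in B^j$ and put weight $1/k$ on its leaf.

These weights satisfy (2). Indeed, let $j$ be the largest index for which the leaf of $g^j$ is in $\mathbf{left}(v)$, if there is one. Then $\mathbf{left}(v)$ has weight at most $(j-1)/k$. All of $B^1,\dots,B^{j-1}$ satisfy $w_i\le\theta$, so $x_{i\theta}\ge(j-1)/k$. The argument for $\mathbf{right}(v)$ is symmetric.

Now increase the weights maximally on leaves of positive $\pi$-mass, subject to (2) and to a total of at most one. Suppose the total stays below one. Then every such leaf lies in a set $\mathbf{left}(v)$ or $\mathbf{right}(v)$ whose constraint is tight. Any two of these sets are nested or disjoint, so the maximal tight sets are disjoint. Each has weight at least its $\pi$-mass, because $\pi$ itself satisfies (2). Their weights sum to at least one, a contradiction.

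Doing this for every tree gives a point of $Q^{misic}$ carried by $B$. In each tree, weight at least $1-2/k$ lies on scores of at least $\sqrt\beta L$. The remaining weight changes the value by $O(L/k)$. ∎

**The relaxation bound.** Take $B=G$ and let $\beta\uparrow1$, with $\varepsilon<1-\beta$. Then apply (7) and Lemma 1.

**Lower bound on nodes.** Take $\beta=(1+\varepsilon)/T$. Whp the block given by Lemma 3 has fewer than $p^{1/T+2\varepsilon}$ points. Hence $N(Q^{misic})=\Omega(p^{1-1/T-2\varepsilon})$. ∎

## Appendix E: Proofs of Proposition 1 and Lemma 2

*Proof of Proposition 1.* Inequality (5) is immediate if either set is empty. Otherwise $0<\theta<1$. Let $\theta_1$ be the largest $u_{li}$ in the first set, and let $\theta_2$ be the smallest $b_{li}$ in the second. These are thresholds of splits in $t$ and $t'$ respectively, and $\theta_1\le\theta_2$. By (3), the left side of (5) is at most $x_{i\theta_1}+1-x_{i\theta_2}\le1$.

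Integrating (5) over $\theta\in[0,1]$ gives $\sum_{l\in t'}b_{li}z_l\le\sum_{l\in t}u_{li}z_l$ for all $t,t'$. Hence $w_i=\max_{t'}\sum_{l\in t'}b_{li}z_l$ satisfies (1). ∎

*Proof of Lemma 2.* Form a directed graph on the leaves that meet the box, with the following arcs:

- $l\to l'$ for $l\in t$, $l'\in t+1$ and $t<T$, if $|b_{l1}-b_{l'1}|\le Ch_1$;
- $l\to l'$ for $l$ in tree $T$ and $l'$ in tree 1, if $|b_{l2}-b_{l'2}|\le Ch_2$.

**Feasible points give circulations.** Let $(x,z)$ be feasible at the node. Fix a feature $i$ and let $F_t(\theta)=z(\{l\in t:b_{li}\le\theta\})$. Since $u_{li}\le b_{li}+Ch_i$, inequality (5) gives
$$F_t(\theta)\le F_{t'}(\theta+Ch_i)\qquad\text{for all }t,t',\theta.\tag{8}$$

For each tree, lay out its leaves as consecutive subintervals of $[0,1]$ of lengths $z_l$, in increasing order of $b_{li}$. Suppose the subintervals of $l\in t$ and $l'\in t'$ share an interior point $y$. Then $F_{t'}(b_{li}+Ch_i)\ge F_t(b_{li})\ge y$ by (8), so $b_{l'i}\le b_{li}+Ch_i$. By symmetry, $|b_{li}-b_{l'i}|\le Ch_i$.

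Use the lengths of these overlaps as flows, with $i=1$ from tree $t$ to tree $t+1$, and with $i=2$ from tree $T$ to tree 1. This is a circulation in the graph, and the flow through leaf $l$ is $z_l$.

Decompose the circulation into simple directed cycles $D$ with weights $\lambda_D$. A cycle $D$ has the same number $k_D$ of leaves in each tree. Therefore
$$\sum_D\lambda_Dk_D=1,\qquad \sum_ls_lz_l=\sum_D\lambda_D\sum_{l\in D}s_l.$$
If the node has value greater than $\tau$, some simple cycle thus has total score greater than $k_D\tau$.

**Counting cycles.** Put $r=n_3\cdots n_d$. List a cycle with $kT$ leaves, starting in tree 1. The counting bound gives the following numbers of choices:

- $O(n_1n_2r)$ for the first leaf;
- $O(n_1r)$ for each of the other $k-1$ leaves in tree 1, whose predecessor restricts feature 2;
- $O(n_2r)$ for each leaf in another tree, except the last leaf, since its predecessor restricts feature 1;
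- $O(r)$ for the last leaf, which is restricted in feature 1 by its predecessor and in feature 2 by the first leaf.

Multiplying, there are at most $(C'W)^k$ such cycles, for a constant $C'$.

The leaves of a simple cycle are distinct, so its total score is $\mathcal N(0,kT)$. This exceeds $k\tau$ with probability at most $e^{-k\tau^2/2T}$. With $a=C'We^{-\tau^2/2T}$, the required probability is at most $\min\{1,\sum_{k\ge1}a^k\}\le2a$. ∎

## Appendix F: Proof of Theorem 3

For $d=1$ we have $\gamma=1$ and $\alpha=0$. The result then follows from [2, Theorem 2], which states that *expset* is ideal for ensembles with one feature. Assume from now on that $d\ge2$.

**Upper bound on the relaxation.** At the root, Lemma 2 applies with $n_i=p^{\kappa_i}$, for which $W=p^\gamma$. Taking $\tau=(1+\varepsilon)\sqrt{T\gamma}\,L$ shows that $\mathrm{LP}(Q)\le\tau$ whp.

**Upper bound on nodes.** Consider a level of the bisection tree with shape $(n_1,\dots,n_d)$, and put $r=n_3\cdots n_d$. The level has $O(p/(n_1n_2r))$ nodes. By Lemma 2, the expected number with value greater than $\tau_0$ is
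$$O(p^{2\varepsilon})\cdot\min\left\{\frac{p}{n_1n_2r},\ n_2^{T-2}r^{T-1}\right\}.$$
A minimum is at most any weighted geometric mean of its two terms. Every level falls into one of three cases.

1. If $n_1=J_1$ and $n_2=J_2$, use the weights $\frac{T-1}T$ and $\frac1T$. The minimum is at most $(p/n_1)^{(T-1)/T}n_2^{-1/T}=O(p^{(\gamma-1)/T})$.
2. If $n_1=J_1$ and $r=1$, use the weights $\frac{T-2}{T-1}$ and $\frac1{T-1}$. The minimum is at most $(p/n_1)^{(T-2)/(T-1)}=O(p^{(T-2)(1-\kappa_1)/(T-1)})$.
3. If $n_2=r=1$, the minimum is at most 1.

Summing over the levels gives $\mathbb EY=O(p^{\alpha+2\varepsilon}\log p)$, and Markov's inequality gives the upper bound.

For the lower bounds, let $W(B)$ be the quantity (6) for a block $B$, where $n_1\ge\dots\ge n_d$ are now its side cardinalities in decreasing order.

**Lemma 5.** *Fix $\beta,\varepsilon>0$. Whp, every block $B$ with $W(B)\ge p^{T\beta+\varepsilon}$ carries a point of $Q^{hull}$ of value at least $(1-o(1))T\sqrt\beta L$.*

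*Proof.* Within this proof, number the features so that side $i$ of $B$ has $n_i$ points. Let $\delta=\varepsilon/(3dT)$. Since $W(B)\le n_1^{dT}$, we have $n_1\ge p^{3\delta}$.

Shorten each side $i\ge2$ to $\min\{n_i,\lceil n_1p^{-\delta}\rceil\}$ points. This preserves the order of the sides and reduces each by a factor of at most $p^\delta$. A point carried by the smaller block is also carried by $B$. Reusing the notation for the smaller block, and putting $m=n_2\cdots n_d$, we have for large $p$
$$\frac{n_1}{n_2}\ge\frac{p^\delta}2,\qquad \frac{n_1(mq)^T}{n_2}=Wq^T\ge p^{2\varepsilon/3-o(1)}\ge p^\delta.\tag{9}$$

**Selecting slices.** Fixing the first coordinate divides the block into $n_1$ slices of $m$ points each. Call a slice *good* if every tree has a high point in it. The slices are good independently, each with probability
$$\big(1-(1-q)^m\big)^T\ge2^{-T}\min\{1,mq\}^T.$$
By (9) and the Chernoff bound, the number $K$ of good slices satisfies $K\ge2^{-T-2}p^\delta n_2$, except with probability $\exp(-\Omega(p^\delta))$.

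In each good slice, let each tree select its best point. The position of the maximum of independent, identically distributed continuous variables is uniform and independent of its value. So, given the set of good slices, the selected points are independent and uniform in their slices.

For a tree and a feature $i\ge2$, the number of selected points with a given $i$th coordinate is therefore binomial with mean $K/n_i=\Omega(p^\delta)$. Let $\eta=p^{-\delta/3}$. This number is at most $(1+\eta)K/n_i$, except with probability $\exp(-\Omega(p^{\delta/3}))$. By a union bound, whp these estimates hold for all blocks, trees, features and coordinate values.

**Matching the marginals.** Let $\mu_1$ be uniform on the first coordinates of the good slices. For $i\ge2$, let $\mu_i$ be uniform on side $i$. Let $\sigma_t$ put mass $1/((1+\eta)K)$ on each point selected by tree $t$.

The marginals of $\sigma_t$ satisfy $\sigma_{ti}\le\mu_i$, and each difference $\mu_i-\sigma_{ti}$ has total mass $\rho=\eta/(1+\eta)$. Hence
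$$\pi_t=\sigma_t+\rho\bigotimes_{i=1}^d\frac{\mu_i-\sigma_{ti}}{\rho}$$
is a distribution on the block with marginals $\mu_1,\dots,\mu_d$. These marginals do not depend on $t$, so (4) defines a point of $Q^{hull}$ carried by $B$. Its value is at least $T\big((1-\rho)\sqrt\beta L-\rho\max_l|s_l|\big)$. ∎

**Lower bound on the relaxation.** We have $W(G)=\Theta(p^\gamma)$. Lemma 5 with $\beta=(\gamma-2\varepsilon)/T$ gives $\mathrm{LP}(Q)\ge(1-o(1))\sqrt{T(\gamma-2\varepsilon)}\,L$. With the upper bound and Lemma 1, this proves that the ratio tends to $\sqrt\gamma$.

**Lower bound on nodes.** Take $\beta=(1+\varepsilon)/T$. Whp, every block with $W(B)\ge p^{1+2\varepsilon}$ carries a point of $Q$ of value greater than OPT.

Consider a complete tree with $S$ nodes. We may assume $S\le|G|/2$. The block $B$ given by Lemma 3 then has $W(B)<p^{1+2\varepsilon}$. Its sorted sides satisfy $n_1=O(p^{\kappa_1})$, $n_2=O(p^{\kappa_2})$ and $n_1n_2\le|B|$. From (6),
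$$|B|^T=W(B)\,n_1^{T-1}n_2,\qquad\text{and so}\qquad |B|^{T-1}\le W(B)\,n_1^{T-2}.$$
These two relations give, respectively,
$$|B|=O\big(p^{1-(\gamma-1)/T+2\varepsilon}\big),\qquad |B|=O\big(p^{1-(T-2)(1-\kappa_1)/(T-1)+2\varepsilon}\big).$$
Thus $|B|=O(p^{1-\alpha+2\varepsilon})$. Since $|B|\ge|G|/(4dS)$, we obtain $S=\Omega(p^{\alpha-2\varepsilon})$. This completes the proof of Theorem 3. ∎

**Boxes of bounded aspect ratio.** Let $\kappa_i=1/d$, and suppose a complete tree branches only on split variables and has boxes of bounded aspect ratio. The lattice points in a terminal box either number $O(1)$ or form a block whose sides are all $\Theta(n)$ for some $n$. In the second case $W=\Theta(n^{(d-1)T})$, and $W<p^{1+2\varepsilon}$ as above. Each terminal box therefore contains $O(p^{(1+2\varepsilon)d/((d-1)T)})$ lattice points. The terminal boxes cover $G$, which gives the bound stated in Section 5.3.
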